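\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\MDL}{MDL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\TC}{TC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\hat{\mathcal{L}}}
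\newcommand{\KL}{D_{KL}}
\newcommand{\Btr}{B^{\mathrm{tr}}}
\newcommand{\Bte}{B^{\mathrm{te}}}
\newcommand{\Egen}{\E[\gen(S,W)]}

\begin{document}

\title{Fast and Minimax-Optimal MDL Generalization Bounds\\ for Multiview Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the generalization error of distributed multiview representation learning under the squared loss. For $n$ samples and targets of squared diameter $R$, Sefidgaran, Krasnowski and Zaidi bounded its expectation by $R(\sqrt{8\MDL}+\sqrt2)/\sqrt n$, where $\MDL$ is the Minimum Description Length of the latent variables under a symmetric prior. We prove the bound $R(\sqrt{6\MDL}+\sqrt2)^2/n$, with the same priors and arbitrary decoders, for every algorithm that fits its training data at least as well as a constant does. No realizability or low-noise condition is needed. For general algorithms, we determine the worst-case error up to universal constants, as a function of $n$, the MDL and the excess training risk, and we lower the constant $8$ to the optimal $1+o(1)$. Our upper bound extends to priors that are symmetric only within data-dependent blocks. This lets the prior depend on continuous targets, and gives vanishing bounds in cases where every fully symmetric prior gives a constant one. We also derive a structure-aware version that discounts the redundancy among the views.
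\end{abstract}

\section{Introduction}\label{sec:intro}

A learned predictor is useful only if its training performance carries over to new data. The gap between the two, the \emph{generalization error}, has been bounded through compression \cite{LW86,BL03}, information measures \cite{XR17,SZ20} and PAC-Bayes inequalities \cite{McA98,Cat07}. Most of these bounds charge for the whole predictor. For an \emph{encoder-decoder} model one would like to charge only for the representation, which is also the aim of the information bottleneck \cite{TPB99}.

Building on \cite{BL03}, Sefidgaran, Zaidi and Krasnowski \cite{SZK23} achieved this for classification, with a bound of order $\sqrt{\MDL/n}$ in terms of the \emph{Minimum Description Length} (MDL) of the latent variables. They later obtained a rate of approximately $\MDL/n$ in the realizable case \cite{SZK25}. Futami and Fujisawa \cite{FF25} proved square-root bounds for the reconstruction loss of vector-quantized autoencoders. The work closest to ours is that of Sefidgaran, Krasnowski and Zaidi \cite{SKZ25}, which covers regression with $K$ distributed encoders and continuous latent variables. For targets of squared diameter at most $R$ and any symmetric prior $\Q$, their Theorem~5 states that
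\begin{equation}\label{eq:old}
\Egen\le R\,\frac{\sqrt{8\MDL(\Q)}+\sqrt2}{\sqrt n}.
\end{equation}
To our knowledge, this is the best available regression bound of this type.

It is well known that the curvature of the squared loss can give faster rates, through the Bernstein and central conditions \cite{vE15}. Generalization bounds that exploit this appear in \cite{MGG19,GSZ21,WMAZ23}. In particular, Gr\"unwald, Steinke and Zakynthinou \cite{GSZ21} bound the generalization error by the empirical excess risk plus a multiple of $\mathrm{CMI}/n$, where $\mathrm{CMI}$ is the conditional mutual information of the algorithm. These results do not give a fast version of \eqref{eq:old}. Their complexity is that of the entire model, which can be of order $n$ when the MDL is zero, and they compare with a predictor that is optimal in the model class.

This leaves two questions: (i) is the square root in \eqref{eq:old} necessary for algorithms that try to fit their data? and (ii) can the prior depend on the targets, as it does in classification? We answer both.

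\textbf{Contributions.} The results are the following.
\begin{itemize}[leftmargin=1em]
\item \textbf{Fast rate without realizability.} Let $\cE$ be the expected training risk in excess of that of the best constant, and let $r=\max(\MDL(\Q),1)/n$. Theorem~\ref{th:main} gives a bound of order $Rr+\sqrt{R\,\cE_+r}$. When $\cE\le0$, the bound divided by $R$ is at most the \emph{square} of \eqref{eq:old} divided by $R$. Without any condition on $\cE$, the constants $8$ and $2$ in \eqref{eq:old} become $1+o(1)$ and $1$ (Corollary~\ref{cor:sym}).

\item \textbf{Matching lower bounds.} For symmetric priors, the order $Rr+\sqrt{R\,\cE_+r}$ is optimal at every sample size. We also identify exactly which linear trade-offs between excess training risk, excess test risk and MDL are asymptotically valid (Theorem~\ref{th:lower}).

\item \textbf{Target-dependent priors.} A fully symmetric prior has MDL of order $n$ whenever the model explains a fixed amount of variance. Theorem~\ref{th:main} needs symmetry only within blocks, such as clusters of samples or pairs with nearby targets. We also justify Gaussian product mixture priors whose means are learned functions of the target (Section~\ref{sec:dependent}).

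\item \textbf{Structure-aware bound.} The complexity can be written as a sum of per-view MDL terms minus a total correlation (Theorem~\ref{th:views}). This gives a valid replacement for \cite[Theorem~6]{SKZ25}, which does not hold as stated (Remark~\ref{rem:counter}).
\end{itemize}

\textbf{Notations.} Logarithms are natural, $\KL$ is the Kullback-Leibler divergence, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\KL(P\|Q)$ is the squared Hellinger distance. We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, $x\wedge y=\min(x,y)$ and $\Var(Y)=\E\|Y-\E Y\|^2$. All spaces are standard Borel and all maps are measurable.

\section{Problem setup}\label{sec:setup}

We use the $K$-view regression model of \cite{SKZ25}.

\textbf{Data.} A sample $Z=(X,Y)\sim\mu$ consists of a feature $X$ with $K$ views and a target $Y\in\cY\subset\mathbb{R}^{d_y}$.

\begin{assumption}\label{as:bounded}
The squared diameter of $\cY$ is at most $R$, where $R>0$.
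\end{assumption}

This assumption is in force throughout. It implies $\Var(Y)\le R/2$. Passing to the closed convex hull preserves the diameter, so we take $\cY$ closed and convex.

\textbf{Training and test datasets.} The training set $S=(Z_1,\dots,Z_n)$ and the test set $S'=(Z_{n+1},\dots,Z_{2n})$ consist of independent samples from $\mu$.

\textbf{Distributed setup and learning algorithm.} A possibly randomized algorithm maps $S$ to a model $W=(W_e,W_d)$, made of $K$ encoders $W_e=(W_{e,1},\dots,W_{e,K})$ and a decoder $W_d$. The pair $(S,W)$ is independent of $S'$. On sample $i\in[2n]$, client $k$ draws a latent variable $U_{i,k}$ from $P_{i,k}\coloneqq P_{U_{i,k}|X_{i,k},W_{e,k}}$. The draws are conditionally independent. Thus $U_i=(U_{i,1},\dots,U_{i,K})$ has law $P_i\coloneqq\bigotimes_kP_{i,k}$, and $(U_1,\dots,U_{2n})$ has law $\bP\coloneqq\bigotimes_iP_i$. The decoder is an arbitrary Markov kernel that maps $U_i$ to a prediction $\hat Y_i\in\cY$.

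\textbf{Risks.} The loss on $(x,y)$ is $\E\|y-\hat Y\|^2$, averaged over the encoder and decoder noise. Its average over $S$ is $\hL(S,W)$, its mean under $\mu$ is $\cL(W)$, and $\gen(S,W)\coloneqq\cL(W)-\hL(S,W)$.

\textbf{Priors.} A prior $\Q$ is a conditional law of $(U_1,\dots,U_{2n})$ given $(S,S',W_e)$, and
\[
\MDL(\Q)\coloneqq\E\big[\KL(\bP\|\Q)\big].
\]
We consider only priors for which this is finite.

\begin{definition}[Block-symmetric prior]
Let $\cB$ be a partition of $[2n]$ that may depend on $(S,S',W_e)$. A prior is $\cB$-symmetric if, for fixed $(S,S',W_e)$, it is unchanged by permuting the latent variables within the blocks of $\cB$. It is \emph{symmetric} if this holds for the single block $[2n]$.
\end{definition}

Symmetric priors are those allowed in \eqref{eq:old}. They are $\cB$-symmetric for every $\cB$. Taking the classes as blocks gives the priors used for classification in \cite{SZK23,SZK25}.

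For $B\in\cB$, let $\Btr=B\cap[n]$ and $\Bte=B\setminus[n]$. Denote their sizes by $n_B,n'_B$ and their mean targets by $m_B,m'_B$. If one part is empty, its mean is set equal to that of the other. The within-block variances are
\[
V\coloneqq\frac1n\sum_{B\in\cB}\sum_{i\in\Btr}\|Y_i-m_B\|^2,\qquad
V'\coloneqq\frac1n\sum_{B\in\cB}\sum_{i\in\Bte}\|Y_i-m'_B\|^2.
\]
We call $\cB$ \emph{neutral} if $\E V=\E V'$. The single block is neutral. So is the partition by the values $T(Z_i)$ of a fixed map $T$. Every matching of training samples with test samples is also neutral, since then $V=V'=0$.

\section{Structure-agnostic fast-rate bounds for multiview regression}\label{sec:agnostic}

In this section the $K$ encoders are treated as one. We state the general bound, specialize it to the setting of \eqref{eq:old}, show that it is optimal there, and then turn to finer partitions.

\subsection{Main result}

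Besides the MDL, the bound involves the \emph{excess training risk} and the \emph{mismatch} of the partition,
\begin{equation}\label{eq:Etau}
\cE\coloneqq\E\big[\hL(S,W)-V\big],\qquad \tau\coloneqq\frac1n\E\sum_{B\in\cB}\varepsilon_B^2,
\end{equation}
where
\[
\varepsilon_B\coloneqq\sqrt{n_B\wedge n'_B}\,\|m_B-m'_B\|+\sqrt R\,\big(\sqrt{n'_B}-\sqrt{n_B}\big)_+ .
\]
Note that $\cE$ may be negative. Put $\gamma_1=1$, and $\gamma_N=N\log N/\log N!$ for $N\ge2$. Then $1\le\gamma_N\le2$, because $N!\le N^N\le(N!)^2$, and $\gamma_N\to1$.

The constants are determined by a two-point problem. For $p,d\ge0$ with $p+d\le1$, let
\[
\xi_{p,d}(z)\coloneqq(z-p-d)^2-(z-p)^2=d^2-2d(z-p),\qquad
\Psi_{p,d}(\lambda)\coloneqq(1-p)e^{\lambda\xi_{p,d}(0)}+pe^{\lambda\xi_{p,d}(1)}.
\]
Thus $\Psi_{p,d}$ is the moment generating function of the excess loss of the prediction $p+d$ on a $\Bern(p)$ target.

\begin{definition}[Admissible pair]
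A pair $(s,t)$ of positive numbers is admissible if $\Psi_{p,d}(t)+\Psi_{p,d}(-s)\le2$ for all such $p,d$.
\end{definition}

\begin{lemma}\label{lem:adm}
The pair $(1,1/3)$ is admissible. For $0<x\le3/4$, so is the pair with $t=x/(1+3x)$ and $s=(1+4x/3)t$.
\end{lemma}

\begin{theorem}\label{th:main}
Consider any $K$-view learning algorithm, a neutral partition $\cB$ and a $\cB$-symmetric prior $\Q$. Let $\gamma$ be a constant such that almost surely $\gamma\ge\gamma_{|B|}$ for all $B\in\cB$; the value $\gamma=2$ is always allowed. Put $\rho\coloneqq\gamma R\MDL(\Q)/n$. Then
\begin{equation}\label{eq:main}
\Egen\le\Big(\sqrt{3\rho}+\sqrt{2\tau}\Big)^2+\sqrt{\cE_+}\Big(\sqrt{16\rho/3}+\sqrt{8\tau}\Big).
\end{equation}
More precisely, every admissible pair $(s,t)$ satisfies $s\cE+\rho\ge0$ and
\begin{equation}\label{eq:exact}
\Egen+\cE\le\bigg(\sqrt{\frac{s\cE+\rho}{t}}+e^t\sqrt\tau\bigg)^2 .
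\end{equation}
\end{theorem}

The decoder enters only through the training risk. The constants do not depend on $K$, on $d_y$ or on the latent space.

\textbf{Sketch of proof of Theorem~\ref{th:main}.} The details are in Section~\ref{pr:main}.

\emph{Step 1 (Removing the prior).} The permanent inequality of Bristiel and Caputo \cite{BC21}, which sharpens that of Carlen, Lieb and Loss \cite{CLL06}, lets us replace $\Q$ by a product of block averages of the $P_i$. This costs the factor $\gamma$.

\emph{Step 2 (Change of measure).} We subtract from each loss the loss of the block mean $m_B$. We then change measure sample by sample, with parameter $-s$ on the training set and $t$ on the test set. Subtracting a reference loss is the standard route to fast rates \cite{vE15,GSZ21}. The use of two different parameters comes from \cite{SZ20,HD21}.

\emph{Step 3 (Reduction to two points).} For a fixed prediction, the excess loss is an affine function of a one-dimensional projection of the target. By convexity, Bernoulli targets are the worst case. Admissibility then says that the training part of a block compensates for its test part, up to $\varepsilon_B$.

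\emph{Step 4 (Summing over blocks).} This compensation takes the form of a triangle inequality, so Minkowski's inequality gives \eqref{eq:exact}. Lemma~\ref{lem:adm} turns it into \eqref{eq:main}. \hfill$\square$

\subsection{Symmetric priors}

For the single block, $V$ is the training risk of the best constant predictor, and $\tau=2\Var(Y)/n\le R/n$.

\begin{corollary}\label{cor:sym}
Let $\Q$ be a symmetric prior. If $\cE\le0$, then
\begin{equation}\label{eq:fast}
\Egen\le\frac Rn\Big(\sqrt{3\gamma_{2n}\MDL(\Q)}+\sqrt2\Big)^2.
\end{equation}
For every algorithm, whatever the sign of $\cE$,
\begin{equation}\label{eq:slow}
\Egen\le R\,\frac{\sqrt{\gamma_{2n}\MDL(\Q)}+1}{\sqrt n}.
\end{equation}
\end{corollary}

The bound \eqref{eq:slow} is always strictly smaller than \eqref{eq:old}. If \eqref{eq:old} equals $bR$, then \eqref{eq:fast} is at most $b^2R$, and \eqref{eq:old} is informative only for $b<1$. In particular, the term that remains at zero MDL drops from $R\sqrt{2/n}$ to $2R/n$.

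The condition $\cE\le0$ restricts neither the data nor the encoders. It holds when the decoder minimizes the empirical risk over a class that contains the constants. It can also be enforced: output the training mean whenever the trained decoder does worse. This leaves the MDL unchanged and does not increase the training risk.

\subsection{Optimality}

In this subsection $\cB$ is the single block and $\gamma=\gamma_{2n}$. Let $\Gamma_n(M,\eta)$ be the supremum of $\Egen$ over all problems satisfying Assumption~\ref{as:bounded} and all algorithms that have $\cE\le\eta$ and admit a symmetric prior with $\MDL(\Q)\le M$. The next result is proved in Section~\ref{pr:lower}.

\begin{theorem}\label{th:lower}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item For $n\ge1$, $0\le M\le n$, $0\le\eta\le R$ and $r=\max(M,1)/n$,
\[
\tfrac14\max\big(Rr,\sqrt{R\eta r}\big)\le\Gamma_n(M,\eta)\le15Rr+7\sqrt{R\eta r}.
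\]
\item If $s,t>0$ and $(s,t)$ is not admissible, there are a distribution and a sequence of algorithms and symmetric priors with
\[
\lim_{n\to\infty}\Big\{t\big(\Egen+\cE\big)-s\cE-\rho\Big\}>0.
\]
\item In \eqref{eq:main}, the constant $16/3$ cannot be decreased. In \eqref{eq:fast}, the constant $3$ cannot be replaced by $2.73$. In \eqref{eq:slow}, $\gamma_{2n}$ cannot be replaced by a constant smaller than $1$.
\end{enumerate}
\end{theorem}

By (i), the square-root rate of \eqref{eq:old} can be attained for small $r$ only by algorithms whose training risk exceeds that of a constant by an amount of order $R$. Since $\tau\to0$, part (ii) shows that \eqref{eq:exact} holds for the admissible pairs and for no others. We do not determine the best constant in \eqref{eq:fast}; it lies between $2.73$ and $3$.

\subsection{Priors that depend on the features and the targets}\label{sec:dependent}

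Taking $s=1$ in Theorem~\ref{th:main} shows that every symmetric prior satisfies
\begin{equation}\label{eq:barrier}
\gamma_{2n}R\MDL(\Q)/n\ge\E\big[V-\hL(S,W)\big],
\end{equation}
where $V$ is the empirical variance of the targets. Hence neither \eqref{eq:old} nor Corollary~\ref{cor:sym} can tend to zero for a model that explains a fixed amount of variance. Finer partitions remove this obstacle. The two results below are proved in Section~\ref{pr:cors}.

\textbf{Clusters.} The prior may use a different latent distribution in each of $C$ clusters.

\begin{corollary}\label{cor:cells}
Let $T$ map samples to $[C]$. It may depend on $\mu$, but not on $(S,S')$. Let $\cB$ group the indices by the value of $T(Z_i)$. Then $\tau\le3RC/n$. If moreover $\E\hL(S,W)\le\E\Var(Y\mid T(Z))$, then every $\cB$-symmetric prior satisfies
\[
\Egen\le17R\,\frac{\MDL(\Q)+C}{n}.
\]
\end{corollary}

If $T$ depends on $X$ only, then $\E\Var(Y\mid T)$ is at least the Bayes risk. A model whose expected training risk is at most the Bayes risk therefore has the fast rate for every such $T$, at any noise level.

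\textbf{Matchings.} Now pair the training and test samples so as to minimize the total squared distance between paired targets. Theorem~\ref{th:main} applies to every prior that is invariant under swaps within these pairs, with $\cE=\E\hL(S,W)$ and with $\tau$ equal to
\[
\tau_{\mathrm{ot}}\coloneqq\E\min_\pi\frac1n\sum_{i=1}^n\|Y_i-Y_{n+\pi(i)}\|^2,
\]
where $\pi$ ranges over the permutations of $[n]$. This is the expected squared Wasserstein distance between the two empirical laws of the target. It tends to zero for every $\mu$, at a rate that depends on $d_y$ \cite{FG15}. The same matching also handles product priors that vary smoothly with the target.

\begin{proposition}\label{prop:smooth}
Let $\Q=\bigotimes_{i\in[2n]}q_{Y_i}$, where the kernel $y\mapsto q_y$ may depend arbitrarily on $(S,S',W_e)$ and satisfies $H(q_y,q_{y'})\le\Lambda\|y-y'\|$ for a constant $\Lambda$. Then
\[
\Egen\le\beta^2+2\beta\sqrt{\E\hL(S,W)},\qquad
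\beta\coloneqq\sqrt{2R\MDL(\Q)/n}+\big(1+\Lambda\sqrt R\big)\sqrt{\tau_{\mathrm{ot}}}.
\]
If $Y$ is supported on a real interval and has density at least $f_0>0$ there, then $\tau_{\mathrm{ot}}\le1/(3(n+1)f_0^2)$.
\end{proposition}

For regression, \cite[Remark~7]{SKZ25} uses one Gaussian product mixture for all samples. Proposition~\ref{prop:smooth} allows each per-view component mean to be a learned $L$-Lipschitz function of the target. If the weights and variances do not depend on $y$ and all variances are at least $\sigma^2$, one may take $\Lambda=L\sqrt K/(2\sigma)$. This follows from the joint convexity of $H^2$ and from $H^2(\mathcal N(a,\Sigma),\mathcal N(b,\Sigma))\le\|\Sigma^{-1/2}(a-b)\|^2/4$. Conditioning on a continuous target was also studied in \cite{ZKY24}, through the conditional entropy of the representation and under a Lipschitz assumption on the model. Here the decoder is unrestricted.

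As an example, let $X=Y$ be uniform on $[0,1]$, let $U\sim\mathcal N(X,\sigma^2)$, and train the decoder in any way. With $q_y=\mathcal N(y,\sigma^2)$ the MDL is zero, and Proposition~\ref{prop:smooth} gives $O(n^{-1/2})$. In contrast, \eqref{eq:old} stays bounded away from zero for all symmetric priors. Indeed, the MDL does not depend on the decoder, and for the decoder $u\mapsto\E[Y\mid U=u]$ the right side of \eqref{eq:barrier} tends to $\Var(\E[Y\mid U])>0$.

\section{Structure-aware fast-rate bounds for multiview regression}\label{sec:aware}

We now separate the contributions of the views. Let
\[
\bar P_B\coloneqq\frac1{|B|}\sum_{i\in B}P_i,\qquad
\bar P_{B,k}\coloneqq\frac1{|B|}\sum_{i\in B}P_{i,k},\qquad
\TC_B\coloneqq\KL\Big(\bar P_B\,\Big\|\bigotimes\nolimits_k\bar P_{B,k}\Big).
\]
Thus $\TC_B$ is the total correlation of the $K$ representations of a random member of $B$. For a prior $\Q_k$ on the latent variables of view $k$, put $\MDL(\Q_k)=\E\,\KL(\bigotimes_iP_{i,k}\|\Q_k)$. The following is proved in Section~\ref{pr:views}.

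\begin{theorem}\label{th:views}
Let $\cB$ and $\gamma$ be as in Theorem~\ref{th:main}, and let $\Q_1,\dots,\Q_K$ be $\cB$-symmetric. Then \eqref{eq:main} and \eqref{eq:exact} hold with
\begin{equation}\label{eq:rhodist}
\rho=\frac Rn\Big(\gamma\sum_{k\in[K]}\MDL(\Q_k)-\E\sum_{B\in\cB}|B|\TC_B\Big).
\end{equation}
If each $\Q_k$ is a product whose factors are identical within each block, then $\gamma$ may be replaced by $1$.
\end{theorem}

Suppose, for instance, that all clients output the same symbol from a finite alphabet, determined by the sample, and that $\Q_k$ is the product of the block averages. Then the discount cancels $K-1$ of the $K$ equal marginal terms. The decomposition parallels the sum-rate of the distributed information bottleneck \cite{AZ21}, and the idea of rewarding redundancy in an MDL bound is due to \cite{SKZ25}.

The theorem also covers $C$-class classification. Place the labels at the vertices of a regular simplex with unit edges, so that the squared loss is the 0-1 loss, and take the classes as blocks.

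\begin{remark}\label{rem:counter}
For classification, \cite[Theorem~6]{SKZ25} asserts the bound $\sqrt{(2\MDL_{dist}+C+2)/n}$, where $\MDL_{dist}=\sum_k\MDL(\Q_k)-\E\,\KL(\overline{\mathsf P}\|\bigotimes_k\Q_k)$. There $\overline{\mathsf P}$ is the equal mixture of two laws: that of the latent variables given all labels and $W_e$, and its image under one label-preserving permutation. This discount is too large.

Take $K=1$, $X$ uniform on $[0,1]$, and an independent uniform label in $\{1,2\}$. Let the encoder output the stored label on training inputs and $0$ elsewhere. Let the decoder output $\max(U,1)$. The expected generalization error is $1/2$. Almost surely the latent vector is $(Y_1,\dots,Y_n,0,\dots,0)$, so $\overline{\mathsf P}$ has at most two atoms. For $\Q_1$ uniform on $\{0,1,2\}^{2n}$, the quantity $\MDL_{dist}$ equals the expected entropy of $\overline{\mathsf P}$, which is at most $\log2$. The asserted bound is then below $1/2$ for $n\ge22$. The bound \eqref{eq:old} is not affected.
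\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{pr:main}

Dividing targets and predictions by $\sqrt R$, we may assume $R=1$. We fix $(S,S',W)$, and hence $\cB$, until expectations are taken in Step~4.

\textbf{Step 1: Removing the prior.} For $i\in B$, let $\delta_i\coloneqq\KL(P_i\|\bar P_B)\le\log|B|$, and put $\cI\coloneqq\sum_{i\in[2n]}\delta_i$. The following lemma is proved in Section~\ref{pr:lemmas}.

\begin{lemma}\label{lem:single}
For $\Q$ and $\gamma$ as in Theorem~\ref{th:main}, $\cI\le\gamma\KL(\bP\|\Q)$.
\end{lemma}

It implies
\begin{equation}\label{eq:only}
\rho\ge R\,\E[\cI]/n,
\end{equation}
and this is the only property of $\rho$ that we use.

\textbf{Step 2: Change of measure.} Fix an admissible pair $(s,t)$. For $a\in\cY$ and $i\in B$, put
\[
\xi_i(a)\coloneqq\|Y_i-a\|^2-\|Y_i-m_B\|^2=\|a-m_B\|^2-2\langle Y_i-m_B,a-m_B\rangle.
\]
With $\Delta_B\coloneqq\|m_B-m'_B\|$, define
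\[
G_B(a)\coloneqq\frac1{n_B}\sum_{i\in\Btr}\big(1-e^{-s\xi_i(a)}\big),\qquad
F_B(a)\coloneqq t\Delta_B^2+\frac1{n'_B}\sum_{i\in\Bte}\big(e^{t\xi_i(a)}-1\big).
\]
We set $G_B=0$ if $n_B=0$, and $F_B=0$ if $n'_B=0$. Let $\nu_i$ and $\bar\nu_B$ be the laws of the prediction when the decoder's input has law $P_i$ and $\bar P_B$, respectively. Put
\[
\bar G\coloneqq\frac1n\sum_Bn_B\int G_B\,d\bar\nu_B,\qquad
\bar F\coloneqq\frac1n\sum_Bn'_B\int F_B\,d\bar\nu_B .
\]
Write $A\coloneqq\hL(S,W)-V$ and $A'\coloneqq\hL(S',W)-V'$. Since
\[
\sum_{i\in\Bte}\|Y_i-m_B\|^2=\sum_{i\in\Bte}\|Y_i-m'_B\|^2+n'_B\Delta_B^2,
\]
we have
\[
nA=\sum_{i\le n}\int\xi_i\,d\nu_i,\qquad nA'=\sum_{i>n}\int\xi_i\,d\nu_i+\sum_Bn'_B\Delta_B^2 .
\]
Data processing, the Donsker-Varadhan inequality and $\log x\le x-1$ give, for bounded $\phi$ and $i\in B$,
\[
\int\phi\,d\nu_i\le\delta_i+\int(e^\phi-1)\,d\bar\nu_B .
\]
Apply this with $\phi=-s\xi_i$ for $i\le n$ and with $\phi=t\xi_i$ for $i>n$. Writing $\iota=\frac1n\sum_{i\le n}\delta_i$ and $\iota'=\frac1n\sum_{i>n}\delta_i$, we obtain
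\begin{equation}\label{eq:two}
\bar G\le sA+\iota,\qquad tA'\le\iota'+\bar F .
\end{equation}

\textbf{Step 3: Reduction to two points.} We claim that $F_B,G_B\ge0$ and that, for all $a\in\cY$,
\begin{equation}\label{eq:triangle}
\sqrt{n'_BF_B(a)}\le\sqrt{n_BG_B(a)}+\sqrt t\,e^t\varepsilon_B .
\end{equation}

Suppose first that $n'_B\ge1$. From $e^x-1\ge x$ we get $F_B(a)\ge t\|a-m'_B\|^2\ge0$. Also $\xi_i(a)\le1-\|Y_i-m_B\|^2$, and the right side lies in $[0,1]$. By convexity,
\[
e^{t\xi_i(a)}-1\le(e^t-1)\big(1-\|Y_i-m_B\|^2\big).
\]
The average of $\|Y_i-m_B\|^2$ over $\Bte$ is at least $\Delta_B^2$. Therefore
\begin{equation}\label{eq:Fcrude}
F_B(a)\le t\Delta_B^2+(e^t-1)(1-\Delta_B^2)\le e^t-1\le te^{2t}.
\end{equation}

Suppose next that $n_B\ge1$. Write $a-m_B=dv$ with $d\ge0$ and $\|v\|=1$. The affine function $z(y)\coloneqq\langle y,v\rangle-\min_{y'\in\cY}\langle y',v\rangle$ maps $\cY$ into $[0,1]$. Put $p=z(m_B)$. Then $p+d=z(a)\le1$ and $\xi_i(a)=\xi_{p,d}(z(Y_i))$. For every real $\lambda$, convexity gives
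\begin{equation}\label{eq:chord}
e^{\lambda\xi_i(a)}\le\big(1-z(Y_i)\big)e^{\lambda\xi_{p,d}(0)}+z(Y_i)\,e^{\lambda\xi_{p,d}(1)}.
\end{equation}
The average of $z(Y_i)$ over $\Btr$ is $p$. Using \eqref{eq:chord}, admissibility and Jensen's inequality in turn,
\begin{equation}\label{eq:G}
G_B(a)\ge1-\Psi_{p,d}(-s)\ge\Psi_{p,d}(t)-1\ge td^2\ge0 .
\end{equation}

Suppose finally that both $n_B\ge1$ and $n'_B\ge1$. The average of $z(Y_i)$ over $\Bte$ is within $\Delta_B$ of $p$. Moreover $\xi_{p,d}(0)\le1$ and $\xi_{p,d}(0)-\xi_{p,d}(1)=2d$, so
\[
0\le e^{t\xi_{p,d}(0)}-e^{t\xi_{p,d}(1)}\le2tde^t .
\]
By \eqref{eq:chord} and \eqref{eq:G},
\begin{equation}\label{eq:Ffine}
F_B(a)\le\Psi_{p,d}(t)-1+2tde^t\Delta_B+t\Delta_B^2\le\Big(\sqrt{G_B(a)}+\sqrt t\,e^t\Delta_B\Big)^2 .
\end{equation}
Now write $\sqrt{n'_B}=\sqrt{n_B\wedge n'_B}+(\sqrt{n'_B}-\sqrt{n_B})_+$ and multiply by $\sqrt{F_B(a)}$. Bound the first term by \eqref{eq:Ffine} and the second by \eqref{eq:Fcrude}. Each of these bounds is available whenever its coefficient is nonzero. This proves \eqref{eq:triangle}.

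\textbf{Step 4: Summing over blocks.} Let $\hat\tau=\frac1n\sum_B\varepsilon_B^2$ and $c=\sqrt t\,e^t\sqrt{\hat\tau}$. By \eqref{eq:triangle} and Minkowski's inequality, $\sqrt{\bar F}\le\sqrt{\bar G}+c$. Then \eqref{eq:two} gives $sA+\iota\ge0$ and
\[
tA'\le\iota'+\big(\sqrt{sA+\iota}+c\big)^2\le\big(\sqrt{sA+\cI/n}+c\big)^2 .
\]
We now take expectations. We have $\E A=\cE$. By neutrality and the independence of $S'$ and $W$, we also have $\E A'=\Egen+\cE$. The map $(x,y)\mapsto(\sqrt x+\sqrt y)^2$ is concave and nondecreasing. Jensen's inequality and \eqref{eq:only} therefore give $s\cE+\rho\ge0$ and \eqref{eq:exact}.

\textbf{Deriving \eqref{eq:main}.} All pairs in Lemma~\ref{lem:adm} have $t\le1/3$, so $e^{2t}<2$. Let $\Phi$ be the infimum of $(s\cE+\rho)/t$ over these pairs. Then
\begin{equation}\label{eq:Phi}
\Egen\le\Phi-\cE+2\sqrt{2\tau\Phi}+2\tau .
\end{equation}
If $\cE\le0$, then $\Phi\le3\cE+3\rho$. Both $\Phi$ and $\Phi-\cE$ are thus at most $3\rho$, and \eqref{eq:main} follows. If $\cE>0$, we claim that
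\begin{equation}\label{eq:Phibound}
\Phi\le\cE+\sqrt{16\cE\rho/3}+3\rho\le\big(\sqrt\cE+\sqrt{3\rho}\big)^2 .
\end{equation}
The second inequality holds since $16/3\le12$. For $\cE\le4\rho/3$, the first follows from the pair $(1,1/3)$, because $2\cE\le\sqrt{16\cE\rho/3}$. For $\cE>4\rho/3$, the other pairs give $\Phi\le\cE+4x\cE/3+\rho/x+3\rho$. We take $x=\sqrt{3\rho/(4\cE)}<3/4$, or let $x\downarrow0$ if $\rho=0$. Inserting \eqref{eq:Phibound} into \eqref{eq:Phi} gives \eqref{eq:main}. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:sym} and~\ref{cor:cells} and Proposition~\ref{prop:smooth}}\label{pr:cors}

For the trained decoder, let $\ell(y,P)$ be the expected squared error on target $y$ when the latent variable has law $P$.

\textbf{Proof of Corollary~\ref{cor:sym}.} The bound \eqref{eq:fast} is \eqref{eq:main} with $\gamma=\gamma_{2n}$ and $\tau\le R/n$. For \eqref{eq:slow}, we drop the subscript $B=[2n]$. The Pinsker and Cauchy-Schwarz inequalities give
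\[
\frac1n\sum_{i\in[2n]}\big|\ell(Y_i,P_i)-\ell(Y_i,\bar P)\big|\le\frac Rn\sum_{i\in[2n]}\sqrt{\delta_i/2}\le R\sqrt{\cI/n}.
\]
By Lemma~\ref{lem:single} and Jensen's inequality, the mean of the right side is at most $R\sqrt{\gamma_{2n}\MDL(\Q)/n}$. Let $\bar a\in\cY$ be the mean prediction under $\bar P$. The remaining part of $\hL(S',W)-\hL(S,W)$ is
\[
\frac1n\sum_{i\le n}\big(\ell(Y_{n+i},\bar P)-\ell(Y_i,\bar P)\big)=\frac1n\sum_{i\le n}\big(\|Y_{n+i}\|^2-\|Y_i\|^2\big)+2\langle m-m',\bar a\rangle .
\]
The first term has mean zero. Let $\omega(v)=\max_{y\in\cY}\langle v,y\rangle$, so that $\omega(v)+\omega(-v)\le\sqrt R\|v\|$. Since $m-m'$ has a symmetric law, the mean of the second term is at most
\[
2\,\E\,\omega(m-m')\le\sqrt R\,\E\|m-m'\|\le\sqrt{R\tau}\le R/\sqrt n .
\]
Adding the two contributions proves \eqref{eq:slow}. \hfill$\square$

\textbf{Proof of Corollary~\ref{cor:cells}.} Index the blocks by $c\in[C]$; empty ones contribute nothing. Let $\sigma_c^2=\Var(Y\mid T=c)\le R/2$. Given all the values $T(Z_i)$, the mean of $\|m_c-m'_c\|^2$ is $\sigma_c^2(1/n_c+1/n'_c)$ when both counts are positive. Hence $\E[(n_c\wedge n'_c)\|m_c-m'_c\|^2]\le R$.

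Given $N=n_c+n'_c\ge1$, the count $n_c$ is hypergeometric, with mean $N/2$ and variance at most $N/4$. Since $(\sqrt{n'_c}-\sqrt{n_c})^2\le(n'_c-n_c)^2/N$, symmetry gives $\E(\sqrt{n'_c}-\sqrt{n_c})_+^2\le1/2$. Using $(x+y)^2\le2x^2+2y^2$, we get $\E\varepsilon_c^2\le3R$, and so $\tau\le3RC/n$.

Finally,
\[
\E V=\frac1n\sum_c\sigma_c^2\,\E(n_c-1)_+\ge\E\Var(Y\mid T)-\frac{RC}{2n},
\]
so the hypothesis gives $\cE\le RC/(2n)$. With $\gamma=2$ and $M=\MDL(\Q)$, the right side of \eqref{eq:main} is at most $R/n$ times
\[
\big(\sqrt{6M}+\sqrt{6C}\big)^2+\sqrt{16MC/3}+\sqrt{12}\,C\le17(M+C).
\]
This proves the corollary. \hfill$\square$

\textbf{Proof of Proposition~\ref{prop:smooth}.} By the triangle inequality in $L^2$, the function $\sqrt{\ell(y,P)}$ is $1$-Lipschitz in $y$. It is also $\sqrt R$-Lipschitz in $P$ for the distance $H$, because $|(\int f\,dP)^{1/2}-(\int f\,dP')^{1/2}|\le\sqrt R\,H(P,P')$ whenever $0\le f\le R$. Let $D_i=\KL(P_i\|q_{Y_i})$. For an optimally matched pair with $i\le n<j$,
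\[
H(P_i,P_j)\le\sqrt{D_i}+\Lambda\|Y_i-Y_j\|+\sqrt{D_j},
\]
and therefore
\[
\sqrt{\ell(Y_j,P_j)}\le\sqrt{\ell(Y_i,P_i)}+\sqrt{2R(D_i+D_j)}+\big(1+\Lambda\sqrt R\big)\|Y_i-Y_j\| .
\]
Take the $L^2$ norm over $(S,S',W)$ and a uniformly chosen pair. Since $\E\sum_iD_i=\MDL(\Q)$, this gives $\sqrt{\E\cL(W)}\le\sqrt{\E\hL(S,W)}+\beta$. Squaring proves the first claim.

The second claim is a classical computation with order statistics \cite{BL19}. The quantile function of $Y$ is $(1/f_0)$-Lipschitz. The $i$th of $n$ uniform order statistics has variance $i(n+1-i)/((n+1)^2(n+2))$, and these variances sum to $n/(6(n+1))$. Matching by rank gives
\[
\tau_{\mathrm{ot}}\le\frac2{nf_0^2}\cdot\frac n{6(n+1)}=\frac1{3(n+1)f_0^2}.
\]
This proves the proposition. \hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{pr:lower}

By scaling, let $R=1$. All constructions use $\cY=[0,1]$ and a single view; any further clients send constants. The feature is $X=(Y,\zeta)$, where $\zeta$ is uniform on $[0,1]$ and independent of $Y$. An encoder that stores the training inputs can then almost surely distinguish them from test inputs.

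\textbf{Part (i).} The upper bound is \eqref{eq:main} with $\rho\le2r$ and $\tau\le r$, since $(\sqrt6+\sqrt2)^2<15$ and $\sqrt{32/3}+\sqrt8<7$.

For the lower bound, put $g=\frac14\max(r,\sqrt{\eta r})$, and suppose first that $M\ge1$. Take $Y\equiv0$ and $\hat Y=U$, where $U\sim\Bern(\alpha)$ on training inputs and $U\sim\Bern(\alpha')$ elsewhere. Then $\cE=\alpha$ and $\Egen=\alpha'-\alpha$. Choose $\alpha=\eta/4$ and $\alpha'=\alpha+g\le1/2$. Since $g^2$ equals $rg/4$ or $r\alpha/4$, we have $g^2\le r\alpha'/4$. For $\Q=\Bern(\alpha')^{\otimes2n}$, bounding $\KL$ by the $\chi^2$-divergence gives
\[
\MDL(\Q)\le\frac{ng^2}{\alpha'(1-\alpha')}\le\frac{nr}2\le M .
\]

Suppose now that $M<1$, so that $r=1/n$. Take $Y\sim\Bern(1/2)$ and a constant encoder, whose MDL is zero. Let $m$ be the training mean, let $\theta=\sqrt\eta$, and predict $a=(1-\theta)m+\theta\mathbf 1\{m\ge1/2\}$. Then $\cE=\E(a-m)^2\le\eta$, and
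\[
\Egen=2\,\E\big[(m-\tfrac12)a\big]=\frac{1-\theta}{2n}+\theta\,\E\big|m-\tfrac12\big| .
\]
The second and fourth central moments of $m$ are $1/(4n)$ and at most $3/(16n^2)$. H\"older's inequality thus gives $\E|m-\frac12|\ge1/(2\sqrt{3n})\ge1/(4\sqrt n)$. Hence $\Egen$ is at least $1/(4n)$ and at least $\theta/(4\sqrt n)$, as required.

\textbf{Part (ii).} For any $s,t>0$ and $p,d\ge0$ with $p+d\le1$, write $\xi=\xi_{p,d}$, $\Psi=\Psi_{p,d}$ and $\kappa=(\Psi(t)+\Psi(-s))/2$. Let $Y\sim\Bern(p)$, and let $\epsilon>0$ be small and independent of $n$. The encoder outputs
\[
U\sim\Bern\big(\epsilon e^{-s\xi(Y)}\big)\ \text{on training inputs},\qquad U\sim\Bern\big(\epsilon e^{t\xi(Y)}\big)\ \text{elsewhere}.
\]
The decoder outputs $p+dU$, so the loss is $(Y-p)^2+U\xi(Y)$. Take $\Q=\Bern(\epsilon\kappa)^{\otimes2n}$. We have $\E V=(1-1/n)p(1-p)$ and
\[
\KL\big(\Bern(\epsilon b)\|\Bern(\epsilon\kappa)\big)=\epsilon\big(b\log(b/\kappa)-b+\kappa\big)+O(\epsilon^2).
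\]
It follows that
\begin{equation}\label{eq:tilt}
\cE=\epsilon\Psi'(-s)+\frac{p(1-p)}n,\quad
\Egen=\epsilon\big(\Psi'(t)-\Psi'(-s)\big),\quad
\frac{\MDL(\Q)}n=\epsilon J+O(\epsilon^2),
\end{equation}
where $J\coloneqq t\Psi'(t)-s\Psi'(-s)-2\kappa\log\kappa$ and the error term does not depend on $n$. Since $\gamma_{2n}\to1$, the limit in (ii) equals $2\epsilon\kappa\log\kappa+O(\epsilon^2)$. If $(s,t)$ is not admissible, we can choose $p,d$ with $\kappa>1$. The limit is then positive for small $\epsilon$.

\textbf{Part (iii).} Use \eqref{eq:tilt} with $p=1/3$ and $d=2/3$. Then
\[
\Psi(\lambda)=\tfrac23e^{8\lambda/9}+\tfrac13e^{-4\lambda/9},\qquad\Psi'(0)=\tfrac49,\qquad\Psi''(0)=\tfrac{16}{27}.
\]
For $s=t\to0$, we have $\Psi'(t)-\Psi'(-t)\sim2t\Psi''(0)$ and $J\sim t^2\Psi''(0)$. Let $n\to\infty$, so that $\tau\to0$, then let $\epsilon\to0$, and then $t\to0$. We get
\[
\frac\rho{\Egen}\to0,\qquad\frac{(\Egen)^2}{\cE\rho}\to\frac{4\Psi''(0)}{\Psi'(0)}=\frac{16}3 .
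\]
This proves the first claim.

Next take $s=\frac32\log2$ and $t=1/2.73$. Then $\Psi'(-s)=0$, $\Psi(-s)=2^{-1/3}>0.7937$ and $\Psi(t)>1.2064$. Thus $\kappa>1$, which gives $\Psi'(t)-\Psi'(-s)>2.73\,J$. A slight increase of $s$ preserves this strict inequality and makes $\Psi'(-s)<0$. For small $\epsilon$ and all large $n$, we then have $\cE\le0$, while $\Egen-2.73\,\rho$ is bounded below by a positive constant. This proves the second claim.

Finally, use the first construction of part (i) with $\alpha=(1-g)/2$, $\alpha'=(1+g)/2$ and $\Q=\Bern(1/2)^{\otimes2n}$, where $g>0$ is small. Then $\Egen=g$ and $\MDL(\Q)/n=g^2+O(g^4)$. Letting $n\to\infty$ and then $g\to0$ proves the third claim. \hfill$\square$

\section{Proof of Theorem~\ref{th:views}}\label{pr:views}

For any law $q$ on the latent space,
\begin{equation}\label{eq:comp}
\sum_{i\in B}\KL(P_i\|q)=\sum_{i\in B}\KL(P_i\|\bar P_B)+|B|\,\KL(\bar P_B\|q).
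\end{equation}
Take $q=\bigotimes_k\bar P_{B,k}$ and use that $P_i$ is a product over the views. Summing over $B$ gives
\[
\cI=\sum_{k\in[K]}\cI_k-\sum_{B\in\cB}|B|\TC_B,\qquad\cI_k\coloneqq\sum_{B\in\cB}\sum_{i\in B}\KL(P_{i,k}\|\bar P_{B,k}).
\]
All terms are bounded, since $\cI_k\le2n\log(2n)$. Lemma~\ref{lem:single}, applied to view $k$, gives $\E\cI_k\le\gamma\MDL(\Q_k)$. If $\Q_k$ is a product with identical factors in each block, then \eqref{eq:comp}, applied to view $k$, gives the same bound with $\gamma=1$. Hence \eqref{eq:rhodist} satisfies \eqref{eq:only}, and the proof in Section~\ref{pr:main} applies unchanged. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:adm} and~\ref{lem:single}}\label{pr:lemmas}

\textbf{Proof of Lemma~\ref{lem:adm}.} Let $\xi$ be the value of $\xi_{p,d}$ at a $\Bern(p)$ variable, so that $|\xi|\le1$. Put $u=1-2p$ and $w=4p(1-p)=1-u^2$. The constraint $p+d\le1$ reads $u\ge2d-1$. The second and third central moments of $\Bern(p)$ are $w/4$ and $uw/4$. Hence
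\[
\E\xi=d^2,\qquad\E\xi^2=d^2(d^2+w),\qquad\E\xi^3=d^2(d^4+3d^2w-2duw).
\]
Let $\varphi(y)=(e^y-1-y)/y^2=\int_0^1(1-\theta)e^{\theta y}\,d\theta$, which is increasing and convex. Then
\begin{equation}\label{eq:taylor}
\Psi_{p,d}(t)+\Psi_{p,d}(-s)-2=(t-s)d^2+\E\big[\xi^2h(\xi)\big],\qquad h(y)\coloneqq t^2\varphi(ty)+s^2\varphi(-sy).
\end{equation}

\emph{The pair $(1,1/3)$.} The function $h$ is convex, and
\[
h(-1)=e^{-1/3}+e-\tfrac83<0.769<\tfrac79,\qquad h(1)=e^{1/3}+e^{-1}-\tfrac43<0.431<\tfrac49 .
\]
So $h(y)\le(11-3y)/18$ on $[-1,1]$. Substituting the moments, we find that \eqref{eq:taylor} is at most $d^2\Pi/18$, where
\[
\Pi\coloneqq2d^2-3d^4-1-(11-9d^2)u^2+6du(1-u^2).
\]
If $d^2\le1/2$, the last two terms sum to at most $6d|u|-\frac{13}2u^2\le\frac{18}{13}d^2$. Therefore
\[
\Pi\le\tfrac{44}{13}d^2-3d^4-1\le\tfrac{484}{507}-1<0 .
\]
If $d^2\ge1/2$, then $u\ge2d-1>0$. The function $(11-9d^2)(2d-1)^2$ is log-concave on $[1/\sqrt2,1]$, and its endpoint values are $\frac{13}2(\sqrt2-1)^2>1$ and $2$. So $(11-9d^2)u^2\ge1$. Also $u(1-u^2)\le2/(3\sqrt3)$, which gives $6du(1-u^2)\le4d/\sqrt3\le\frac32d^2+\frac89$. Therefore
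\[
\Pi\le\tfrac72d^2-3d^4+\tfrac89-2\le\tfrac{49}{48}+\tfrac89-2<0 .
\]

\emph{The other pairs.} Here $t\le s\le x\le3/4$ and $s-t=4xt/3$. We have $d^2+w\le(1-p)(1+3p)\le4/3$, and $h\le(t^2+s^2)\varphi(s)$ on $[-1,1]$. By \eqref{eq:taylor}, it suffices to show that $(t^2+s^2)\varphi(s)\le xt$, that is,
\[
\big(1+(1+4x/3)^2\big)\varphi(s)\le1+3x .
\]
For $x\le3/4$, the first factor is at most $2+4x$. Since $\varphi$ is convex with $\varphi(0)=1/2$ and $\varphi(1)<3/4$, we have $\varphi(s)\le1/2+s/4$. The left side is thus at most $1+2x+s(1+2x)/2$. This is at most $1+3x$, because $s(1+2x)\le x(1+4x/3)\le2x$. \hfill$\square$

\textbf{Proof of Lemma~\ref{lem:single}.} We use \cite[Corollary~1.14]{BC21}: for $\gamma\ge1$ and any nonnegative $N\times N$ matrix $\mathsf M$ with rows $\mathsf M_1,\dots,\mathsf M_N$,
\begin{equation}\label{eq:perm}
\per(\mathsf M)\le\max\big\{1,N!\,N^{-N/\gamma}\big\}\prod_{j=1}^N\|\mathsf M_j\|_\gamma .
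\end{equation}
The case $\gamma=2$ is due to \cite{CLL06}. The passage from such an inequality to an entropy inequality follows the duality of \cite{CC09}. Additive comparisons between permutation mixtures and product laws can be found in \cite{HN24}.

For $i\in B$, let $f_i=dP_i/d\bar P_B$. After setting these densities to $1$ on a $\bar P_B$-null set, we have $\sum_{i\in B}f_i(u)=|B|$ for \emph{every} $u$. The function $\gamma^{-1}\sum_i\log f_i(U_i)$ is bounded above and has mean $\cI/\gamma$ under $\bP$. The Donsker-Varadhan inequality gives
\[
\cI/\gamma\le\KL(\bP\|\Q)+\log\E_\Q\prod_{i\in[2n]}f_i(U_i)^{1/\gamma}.
\]
Since $\Q$ is $\cB$-symmetric, we may average over all permutations within the blocks:
\[
\E_\Q\prod_{i\in[2n]}f_i(U_i)^{1/\gamma}=\E_\Q\prod_{B\in\cB}\frac1{|B|!}\per\Big(\big(f_i(U_j)^{1/\gamma}\big)_{j,i\in B}\Big).
\]
With $N=|B|$, every row of this matrix has $\ell_\gamma$-norm $N^{1/\gamma}$. By \eqref{eq:perm}, the permanent is at most $\max\{N^{N/\gamma},N!\}$, which equals $N!$ because $\gamma\ge\gamma_N$. The expectation is therefore at most $1$, and the lemma follows. \hfill$\square$

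\begin{thebibliography}{99}

\bibitem{LW86} N.~Littlestone and M.~Warmuth, ``Relating data compression and learnability,'' manuscript, 1986.

\bibitem{BL03} A.~Blum and J.~Langford, ``PAC-MDL bounds,'' in \emph{Proc. COLT}, 2003.

\bibitem{XR17} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{SZ20} T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{Proc. COLT}, 2020.

\bibitem{McA98} D.~McAllester, ``Some PAC-Bayesian theorems,'' in \emph{Proc. COLT}, 1998.

\bibitem{Cat07} O.~Catoni, \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.

\bibitem{TPB99} N.~Tishby, F.~Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. Allerton Conf.}, 1999.

\bibitem{SZK23} M.~Sefidgaran, A.~Zaidi, and P.~Krasnowski, ``Minimum description length and generalization guarantees for representation learning,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2402.03254.

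\bibitem{SZK25} M.~Sefidgaran, A.~Zaidi, and P.~Krasnowski, ``Generalization guarantees for representation learning via data-dependent Gaussian mixture priors,'' in \emph{Proc. ICLR}, 2025, arXiv:2502.15540.

\bibitem{FF25} F.~Futami and M.~Fujisawa, ``Information-theoretic generalization analysis for VQ-VAEs: A role of latent variables,'' in \emph{Proc. NeurIPS}, 2025, arXiv:2505.19470.

\bibitem{SKZ25} M.~Sefidgaran, P.~Krasnowski, and A.~Zaidi, ``Multiview representation learning via distributed joint latent space structuring,'' arXiv:2504.18455.

\bibitem{vE15} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid, and R.~Williamson, ``Fast rates in statistical and online learning,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.

\bibitem{MGG19} Z.~Mhammedi, P.~Gr\"unwald, and B.~Guedj, ``PAC-Bayes un-expected Bernstein inequality,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{GSZ21} P.~Gr\"unwald, T.~Steinke, and L.~Zakynthinou, ``PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes,'' in \emph{Proc. COLT}, 2021, arXiv:2106.09683.

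\bibitem{WMAZ23} X.~Wu, J.~H. Manton, U.~Aickelin, and J.~Zhu, ``Fast rate information-theoretic bounds on generalization errors,'' arXiv:2303.14658.

\bibitem{BC21} A.~Bristiel and P.~Caputo, ``Entropy inequalities for random walks and permutations,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~60, 2024, arXiv:2109.06009.

\bibitem{CLL06} E.~Carlen, E.~H. Lieb, and M.~Loss, ``An inequality of Hadamard type for permanents,'' \emph{Methods Appl. Anal.}, vol.~13, 2006.

\bibitem{HD21} F.~Hellstr\"om and G.~Durisi, ``Fast-rate loss bounds via conditional information measures with applications to neural networks,'' in \emph{Proc. ISIT}, 2021, arXiv:2010.11552.

\bibitem{FG15} N.~Fournier and A.~Guillin, ``On the rate of convergence in Wasserstein distance of the empirical measure,'' \emph{Probab. Theory Related Fields}, vol.~162, 2015.

\bibitem{ZKY24} S.~Zhang, K.~Kawaguchi, and A.~Yao, ``Deep regression representation learning with topology,'' in \emph{Proc. ICML}, 2024, arXiv:2404.13904.

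\bibitem{AZ21} I.~Estella Aguerri and A.~Zaidi, ``Distributed variational representation learning,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~43, 2021.

\bibitem{BL19} S.~Bobkov and M.~Ledoux, ``One-dimensional empirical measures, order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math. Soc.}, vol.~261, 2019.

\bibitem{CC09} E.~Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp-Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.

\bibitem{HN24} Y.~Han and J.~Niles-Weed, ``Approximate independence of permutation mixtures,'' arXiv:2408.09341.

\end{thebibliography}

\end{document}
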